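# Scaling-Translation-Equivariant Networks without Scale Channels Approach the Bayes Risk on Every Ergodic Non-Ridge Image Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional neural network (CNN) is usually made equivariant to rescaling by adding a scale axis to its feature maps. This axis has to be truncated, and truncation breaks the symmetry. Riesz networks have no scale axis and are exactly scaling-translation-equivariant ($\mathcal{ST}$-equivariant), but they use only $d$ fixed spatial filters on $\mathbb R^d$, none of which has a size. We determine what they can compute on images of unbounded extent, modeled as stationary random fields of finite variance.

If the image is almost surely not a ridge function, that is, not a function of one linear coordinate, then Riesz networks approximate in mean square every measurable $\mathcal{ST}$-equivariant operator with finite-variance output. If the model is also ergodic, a single network comes arbitrarily close to the Bayes risk of pointwise least-squares prediction at all zoom levels at once. In contrast, a network with finitely many scale channels does no better than a constant in the worst case over zoom levels. The Bayes-risk conclusion fails for some ridge images.

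These results give no rate. They follow from a rigidity theorem for $\sigma$-algebras preserved by the Riesz transforms. For bounded, normalized images with bounded support in dimension $d\ge2$, we also show that any fixed ReLU CNN with sufficiently regular, compactly supported filters is reproduced to accuracy $\varepsilon$, and extended to all scales, by a Riesz network of size polynomial in $1/\varepsilon$.

## 1 Introduction

The size at which a structure appears in an image depends on the camera, while its meaning does not. This has motivated networks that commute with the scaling-translation group $\mathcal{ST}$. Zhu, Qiu, Calderbank, Sapiro and Cheng [22] showed that, once the feature maps carry a scale index, the equivariant layers are exactly the joint convolutions over space and scale. They also identified the main defect of this design. The scaling group is unbounded, so their network, ScDCFNet, keeps only a finite interval of scales, and errors leak in from its ends. They proposed a padding rule to reduce the leakage.

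One would like a finite convolutional network that is exactly equivariant and gives up no expressive power. There is a candidate. The Riesz networks of Barisin, Schladitz and Redenbach [3] replace all spatial filters by Riesz transforms, which commute with dilations, so there is nothing to truncate. However, their linear layers cannot blur, shift, or separate high frequencies from low ones. It is not clear that nonlinearity and depth make up for this.

We study this question for images that fill space, such as textures, scans of materials and cluttered scenes. We model them as stationary random fields and measure the error per unit area. An approximating network must then be chosen independently of the size of the image. The paper has three contributions:

1. For every stationary field of finite variance that is almost surely not a ridge function, Riesz networks approximate in mean square all measurable $\mathcal{ST}$-equivariant operators with finite-variance output (Theorem 1). For ergodic models they approach the least-squares Bayes risk, uniformly over zoom levels (Theorem 2), and this persists on large periodic windows (Proposition 2). No smoothness, mixing or Gaussianity is assumed. The ridge condition cannot be dropped (Proposition 1).
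2. Behind this is a rigidity theorem (Theorem 3). For an ergodic action of $\mathbb R^d$, a $\sigma$-algebra that is preserved by the Riesz transforms and contains a non-ridge field is invariant under translations. This is false in dimension one.
3. For bounded, normalized images with bounded support and $d\ge 2$, a fixed ReLU CNN with compactly supported $H^s$ filters, $s>d/2$, can be replaced by a Riesz network of bounded depth and of size polynomial in the inverse accuracy (Theorem 4).

The difficulty is that a Riesz network has no direct access to distances. Theorem 4 recovers them from the empty space around an isolated object. A stationary image need not have any empty space, and the proof of Theorem 3 uses complex analysis instead. All results concern the continuous model. We do not treat pixel discretization or training.

## 2 Related Work

**Networks with a scale axis.** Convolutions over space and scale were developed in [20, 17, 22] and combined with rotations in [7], whose classification experiments switch off the interaction between scales to avoid leakage. Recent architectures such as [14] also sample finitely many scales. An alternative is to rescale each input to a canonical size [11]. That makes the effective filters depend on the input, whereas here they are fixed.

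**Riesz networks and universality.** The papers [3, 4] prove equivariance of Riesz architectures and test their generalization across scales, in [3] on images of cracked concrete. The layers of [3] use Riesz transforms of orders one and two. We use orders zero and one. Yarotsky [21] proved universality theorems for translation- and $SE(2)$-equivariant networks on $L^2$, and Lanthaler, Li and Stuart [12] showed that a neural operator needs very little nonlocality when it is given coordinates. Those theorems concern compact sets of inputs. We know of no earlier approximation theorem for Riesz networks on stationary fields, and of no earlier bound on their size.

**Hardy spaces and conditional expectations.** The closest predecessor of Theorem 3 is Aleksandrov's theorem [1], which describes the conditional expectations on the circle that commute with the Hilbert transform in terms of inner functions. Proposition 1 is an instance of its easy direction. Lemma 3 is modeled on the construction of analytic discs by Wermer [19] and Hoffman [9], and the measures in it are reflections of Rudin's RP-measures [16]. Lemma 4 is a known type of exponential estimate, based on Burkholder's method [5] and the martingale representation of [2]; see also [13]. We include its short proof.

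## 3 $\mathcal{ST}$-Equivariant Networks Without A Scale Axis

As in [22], $(\beta,v)\in\mathbb R\times\mathbb R^d$ acts on an image $x:\mathbb R^d\to\mathbb R^{M_0}$ by
$$D_{\beta,v}x(u)=x\big(2^{-\beta}(u-v)\big).$$
An operator is $\mathcal{ST}$-equivariant if it commutes with every $D_{\beta,v}$.

### 3.1 Riesz Networks

Let $K(u)=c_d\,u/|u|^{d+1}$, where $c_d=\Gamma(\frac{d+1}2)\pi^{-(d+1)/2}$. The Riesz transforms are
$$R_jf(u)=\lim_{\delta\to0,\ r\to\infty}\int_{\delta<|v|<r}K_j(v)f(u-v)\,dv,\qquad j=1,\dots,d. \tag{1}$$
They have symbols $-i\xi_j/|\xi|$, annihilate constants, and commute with $D_{\beta,v}$. They are bounded on $L^q$ for $1<q<\infty$ and are of weak type $(1,1)$ [18].

A *Riesz network* maps $x^{(0)}=x$ to
$$x^{(l)}=\sigma\Big(A^{(l)}_0x^{(l-1)}+\sum_{j=1}^dA_j^{(l)}R_jx^{(l-1)}+b^{(l)}\Big),\qquad N(x)=w\cdot x^{(L)}+w_0 . \tag{2}$$
The $A_j^{(l)}$ are finite matrices acting on the channels, and $\sigma$ is applied entrywise. Every such network is exactly $\mathcal{ST}$-equivariant.

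**Remark 1.** The necessity of joint convolutions in [22, Theorem 1] concerns feature maps that carry a scale index. It does not apply to (2).

### 3.2 Stationary Images

Let $(\tau_u)_{u\in\mathbb R^d}$ be a jointly measurable, measure-preserving action on a standard probability space $(\Omega,P)$. A random variable $f$ defines the stationary field $f_\omega(u)=f(\tau_u\omega)$.

By the spectral theorem, $f\circ\tau_u=\int e^{iu\cdot\xi}\,d\Pi(\xi)f$ on $L^2(\Omega)$. For a bounded Borel function $m$, write $\Pi(m)=\int m\,d\Pi$. We say that $f$ has *spectrum in* $S$ if $\Pi(1_S)f=f$. On stationary fields, (1) converges almost surely and in $L^2(\Omega)$ [6], and
$$R_j=\Pi(-i\xi_j/|\xi|),$$
with the symbol set to $0$ at the origin. A Riesz network with Lipschitz activation therefore maps $x\in L^2(\Omega;\mathbb R^{M_0})$ to a random variable $N(x)\in L^2(\Omega)$, whose field is $N(x_\omega)$.

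Zooming by $2^\beta$ replaces $\tau_u$ by $\tau_{2^{-\beta}u}$. This leaves the operators $R_j$ unchanged.

## 4 Expressive Power on Stationary Images

We make three assumptions. The first holds, for example, for the ReLU.

**(A1)** The activation $\sigma$ is Lipschitz and not affine.

**(A2)** The image is a stationary field with $x\in L^2(\Omega;\mathbb R^{M_0})$.

An image is a *ridge function* if it equals $g(u\cdot n)$ almost everywhere, for some unit vector $n$ and some $g:\mathbb R\to\mathbb R^{M_0}$.

**(A3)** Almost surely, $x_\omega$ is not a ridge function.

Assumption (A3) forces $d\ge2$. In the plane it excludes only images made of parallel stripes.

**Theorem 1.** *Assume (A1)–(A3). Let $\Phi:L^2_{\rm loc}(\mathbb R^d;\mathbb R^{M_0})\to L^2_{\rm loc}(\mathbb R^d)$ be Borel and $\mathcal{ST}$-equivariant, with $E\int_{[0,1]^d}|\Phi(x_\omega)|^2du<\infty$. For every $\varepsilon>0$ there is a Riesz network $N$ such that*
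$$E\int_{[0,1]^d}|N(x_\omega)-\Phi(x_\omega)|^2\,du<\varepsilon .$$

Ergodicity is not assumed, so the model may be any mixture of textures at any mixture of scales. For an ergodic model, the target need not even be scale-equivariant.

Let $y\in L^2(\Omega)$ be a real label, such as a segmentation mask or a clean image. The risk of a predictor $\Psi$ at zoom level $\beta$, and the Bayes risk, are
$$\mathcal R_\beta(\Psi)=E\int_{[0,1]^d}|\Psi(D_{\beta,0}x_\omega)-D_{\beta,0}y_\omega|^2du,\qquad \mathcal R^*=E\big|y-E[y\mid x_\omega]\big|^2 .$$
The conditioning in $\mathcal R^*$ is on the entire image.

**Theorem 2.** *Assume (A1)–(A3), and let the action be ergodic.*

*(a) With the infimum taken over Riesz networks,* $\ \inf_N\sup_{\beta\in\mathbb R}\mathcal R_\beta(N)=\mathcal R^*$.

*(b) Let $\Psi$ be a network with finitely many channels whose first operation is a convolution with integrable filters, and whose later operations are such convolutions or Lipschitz pointwise maps. Then* $\ \sup_\beta\mathcal R_\beta(\Psi)\ge\operatorname{Var}(y)$.

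Part (b) is elementary and is included for comparison. It covers ScDCFNet with finitely many scale channels, with either padding rule and with max-pooling over scale.

The next example shows that (A3) cannot be removed.

**Proposition 1.** *For every $d\ge1$ there is an ergodic model with a smooth, bounded ridge image and a label such that $\mathcal R^*=0$ and $\operatorname{Var}(y)=1/2$, but $\mathcal R_0(N)\ge3/8$ for every Riesz network satisfying (A1).*

We now state the result behind Theorems 1 and 2. Call a sub-$\sigma$-algebra $\mathcal F$ *Riesz-closed* if $R_jL^2(\mathcal F)\subset L^2(\mathcal F)$ for all $j$. Let $\kappa$ be the law of two samples $\omega,\omega'$ drawn independently given $\mathcal F$:
$$\int f(\omega)g(\omega')\,d\kappa=E\big[E(f|\mathcal F)\,E(g|\mathcal F)\big].$$
Both marginals of $\kappa$ are $P$. Since $\int|f(\omega)-f(\omega')|^2d\kappa=2\|f\|_2^2-2\|E(f|\mathcal F)\|_2^2$, every $f\in L^2(\Omega)$ satisfies
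$$f\in L^2(\mathcal F)\iff f(\omega)=f(\omega')\quad\kappa\text{-a.s.} \tag{3}$$

**Theorem 3.** *Let $\mathcal F$ be Riesz-closed, and let $x$ be $\mathcal F$-measurable and satisfy (A2) and (A3). For $\kappa$-almost every $(\omega,\omega')$ there is $\lambda>0$ such that*
$$x_\omega(u)=x_{\omega'}(\lambda u)\quad\text{for almost every }u .$$
*If the action is ergodic, then $\lambda=1$, and $\mathcal F$ is translation-invariant modulo null sets.*

Thus the values of all Riesz features at one point determine the whole image, up to a dilation about that point.

The proof has two main ideas. First, if $\omega$ and $\omega'$ have the same features, then the holomorphic extensions of these features along a line agree up to a holomorphic change of variable $\psi$. In dimension one, $\psi$ can be nonlinear. Second, in higher dimensions a transverse derivative can be read off along the line, because $\partial_2=\partial_1\Pi(\xi_2/\xi_1)$ and the multiplier $\xi_2/\xi_1$ is dilation-invariant. The Leibniz rule for $\partial_2^2$ then becomes an identity along the line, and this identity forces $\psi$ to be affine.

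## 5 Finite Windows And Network Size

### 5.1 Periodic Implementation

Riesz transforms can be computed by a Fourier transform on a finite window. Let $Q_r=[-r/2,r/2]^d$. Let $N_r$ be the network (2) acting on functions on $Q_r$, with $R_j$ replaced by the Fourier series multiplier $-ik_j/|k|$, set to $0$ at $k=0$.

**Proposition 2.** *Assume (A1) and (A2), and let the action be ergodic. For every Riesz network $N$,*
$$\lim_{r\to\infty}E\,\frac1{|Q_r|}\int_{Q_r}\big|N_r(x_\omega|_{Q_r})-N(x_\omega)\big|^2du=0 .$$

Under the assumptions of Theorem 2, one set of weights is therefore within $\varepsilon$ of the Bayes risk on all sufficiently large windows. Zooming the image together with its window does not change this risk.

### 5.2 Polynomial Size for Isolated Objects

Theorem 1 gives no bound on the size of the network. For images of bounded support we can give one. Let
$$\mathcal X_\rho=\{x:\ \operatorname{supp}x\subset B_\rho,\ \ |x|\le\rho,\ \ \|x\|_2=1\},$$
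where $B_\rho$ is the ball of radius $\rho$ about the origin. The last condition fixes a reference scale. No smoothness is imposed.

**Theorem 4.** *Let $d\ge2$ and let $\sigma$ be the ReLU. Fix $\rho$, and fix a ReLU CNN $\Psi$ whose filters are pointwise, or are compactly supported and in the Sobolev space $H^s(\mathbb R^d)$ with $s>d/2$. There is $C=C(d,\rho,\Psi)$ such that, for every $\varepsilon\in(0,1)$, some Riesz network $N$ with at most $C$ layers and $C\varepsilon^{-C}$ parameters satisfies*
$$\|N(D_{\beta,v}x)-D_{\beta,v}\Psi(x)\|_2\le\varepsilon\|D_{\beta,v}x\|_2\qquad\text{for all }x\in\mathcal X_\rho,\ \beta\in\mathbb R,\ v\in\mathbb R^d .$$

**Remark 2.** The spatial filters of [22] are finite sums of Dirichlet eigenfunctions of a square. Extended by zero, they lie in $H^s(\mathbb R^2)$ for all $s<3/2$. Hence $\Psi$ can be a ReLU ScDCFNet with finitely many scale channels. The construction uses feature values at a distance from the object that is polynomial in $1/\varepsilon$, and we have not tried to make the exponent small.

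## 6 Conclusion

For stationary non-ridge images, a scale axis is needed neither for exact $\mathcal{ST}$-equivariance nor for universal approximation in mean square. The Riesz transforms and a pointwise nonlinearity suffice, and on ergodic models they approach the Bayes risk at all zoom levels together. Scale truncation, and the leakage it causes, can thus be avoided in principle.

It remains open whether bounded depth suffices in Theorem 1, and which mixing and smoothness conditions give polynomial size bounds for stationary images.

## Appendix A Proofs

### A.1 Proofs of Theorems 1 and 2

These proofs use Theorem 3, which is proved in A.3, and the following lemma.

**Lemma 1.** *Under (A1) and (A2), the closure in real $L^2(\Omega)$ of the outputs $N(x)$ is $L^2(\mathcal F)$, where $\mathcal F$ is Riesz-closed and $x$ is $\mathcal F$-measurable.*

*Proof.* Let $\mathcal N_L$ be the closure of the outputs with $L$ hidden layers. It is a linear space, since networks can be run in parallel. Let $\mathcal F_L$ be generated by all $f$ and $R_jf$ with $f\in\mathcal N_{L-1}$. Clearly $\mathcal N_L\subset L^2(\mathcal F_L)$.

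By (A1), $\sigma(\cdot+h)-\sigma$ is bounded and nonconstant for some $h$. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure on $\mathbb R^n$ [10, Theorem 1]. So $\mathcal N_L$ contains every square-integrable function of finitely many depth-$(L-1)$ outputs and their Riesz transforms. Hence $\mathcal N_L=L^2(\mathcal F_L)$.

This space contains $\mathcal N_{L-1}$ and $R_j\mathcal N_{L-1}$. Take $\mathcal F=\bigvee_L\mathcal F_L$. ∎

*Proof of Theorem 1.* Let $Y(\omega)$ be the upper limit, as $r\downarrow0$, of the average of $\Phi(x_\omega)$ over $B_r$. Translation-equivariance and Lebesgue differentiation give $Y_\omega=\Phi(x_\omega)$ almost everywhere, so $Y\in L^2(\Omega)$.

Scaling-equivariance gives $Y(\omega)=Y(\omega')$ whenever $x_\omega=x_{\omega'}(\lambda\,\cdot)$. By Theorem 3 and (3), $Y\in L^2(\mathcal F)$. Apply Lemma 1. ∎

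*Proof of Theorem 2.* (a) By Theorem 3, $x_\omega=x_{\omega'}$ holds $\kappa$-a.s. So $E[y\mid x_\omega]\in L^2(\mathcal F)$ by (3), and it is a limit of outputs by Lemma 1. Each output is a function of the image and does not change under zooming. Thus
$$\mathcal R_\beta(N)=\mathcal R^*+\|N(x)-E[y\mid x_\omega]\|_2^2\quad\text{for every }\beta .$$

(b) The response of a first-layer filter $W$ to the zoomed image is $\Pi(\widehat W(2^{-\beta}\xi))x$. By the Riemann–Lebesgue lemma and ergodicity, it tends in $L^2$ to the constant $\widehat W(0)Ex$ as $\beta\to-\infty$. The later operations are Lipschitz on $L^2(\Omega)$ uniformly in $\beta$, and act on constants independently of $\beta$. So the output tends to a constant, whose risk is at least $\operatorname{Var}(y)$. ∎

### A.2 Proof of Proposition 1

Let $\Omega$ be the unit circle with normalized arc length, and let $\tau_u\omega=e^{iu_1}\omega$. Put
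$$B(\omega)=\omega\,\frac{\omega-1/2}{1-\omega/2},\qquad x=\operatorname{Re}B,\qquad y=\operatorname{Re}\omega .$$
The Taylor series of $B$ begins with $-\omega/2$. So $y$ is $-2$ times the first harmonic of $x$, and $\mathcal R^*=0$.

Since $|B|=1$ on the circle and $B(0)=0$, the powers $B^n$, $n\in\mathbb Z$, form an orthonormal basis of the square-integrable functions of $B$. Moreover $R_1B^n=-i\operatorname{sgn}(n)B^n$, and $R_j=0$ for $j>1$. By induction, every feature of a Riesz network is a function of $B$.

The projection of $\omega$ onto the functions of $B$ is $-B/2$. The squared distance from $y$ to that space is therefore $1/2-1/8=3/8$. ∎

### A.3 Proof of Theorem 3

We need two lemmas. Let $\mathbb C_+$ be the upper half-plane, and put
$$p(s)=\frac1{\pi(1+s^2)},\qquad\gamma(s)=\frac{s-i}{s+i}.$$
The map $\gamma$ carries $p\,ds$ to normalized arc length on the circle $\mathbb T$. In this subsection $H^q$ denotes the Hardy space transported from the disc: the $f\in L^q(p\,ds)$ with $\int\gamma^nfp\,ds=0$ for all $n\ge1$. Its elements extend holomorphically to $\mathbb C_+$ by the Poisson integral.

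Let $\phi_n(t)=\int\gamma(s)^np(s)e^{ist}ds$. For $n\ge1$ we have $\phi_n(t)=0$ when $t\ge0$, while $\phi_1(t)=2te^{t}\neq0$ when $t<0$. For $f\in L^2(\Omega)$ and $v\in\mathbb R^d$,
$$\int\gamma(s)^np(s)\,f\circ\tau_{sv}\,ds=\Pi\big(\phi_n(v\cdot\xi)\big)f .$$
Consequently,
$$f\text{ has spectrum in }\{v\cdot\xi\ge0\}\iff s\mapsto f_\omega(sv)\text{ is almost surely in }H^2. \tag{4}$$

When (4) holds for $v=e_1$, we write $f^\omega(\zeta)$ for the extension of $s\mapsto f_\omega(se_1)$ to $\mathbb C_+$, and $\partial$ for $d/d\zeta$. On functions with spectrum in a cone $\Gamma=\{|\xi|\le A\xi_1\}$, the *slope operators* $M_j=\Pi(\xi_j/\xi_1)$, $2\le j\le d$, are bounded. Their symbols are set to $0$ at the origin.

**Lemma 2.** *For each such cone $\Gamma$ there is an open convex cone $\mathcal C\ni e_1$ with the following properties. If $a\in L^2(\Omega)$ has spectrum in $\Gamma$, then almost surely $a_\omega$ has a holomorphic extension to $\mathbb R^d+i\mathcal C$, and*

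1. *$a_\omega(\zeta e_1)=a^\omega(\zeta)$, and $a_\omega(\cdot+ite_1)\to a_\omega$ in $L^2_{\rm loc}$ as $t\downarrow0$;*
2. *$\partial_ja_\omega=\partial_1(M_ja)_\omega$.*

*If $a,b\in L^4(\Omega)$ have spectrum in $\Gamma$, then so does $ab$. With $M=M_j$, almost surely,*
$$\partial^2\big(M^2(ab)\big)^\omega=b^\omega\,\partial^2(M^2a)^\omega+2\,\partial(Ma)^\omega\,\partial(Mb)^\omega+a^\omega\,\partial^2(M^2b)^\omega . \tag{5}$$

*Proof.* Choose a basis $v_1,\dots,v_d$ with sum $e_1$, each vector so close to $e_1/d$ that $v_k\cdot\xi\ge0$ on $\Gamma$. Let $\mathcal C$ be the set of combinations of the $v_k$ with positive coefficients.

By (4) and Fubini's theorem, $s\mapsto a_\omega(\sum s_kv_k)$ is almost surely in $L^2(p^{\otimes d})$, and in $H^2$ in each variable. After applying $\gamma$ in each variable, it lies in $H^2$ of the polydisc. Its product Poisson integral is the required extension. The Poisson integrals at height $t\le1$ are uniformly bounded on $L^2(p^{\otimes d})$ and converge strongly to the identity as $t\downarrow0$, which gives the boundary limit.

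Comparing multipliers gives $a_\omega(z)=(\Pi(e^{iz\cdot\xi}1_\Gamma)a)(\omega)$ almost surely, for each fixed $z$. The identities in 1 and 2 follow at a countable dense set of points, and then everywhere by continuity.

The cone $\Gamma$ is a countable intersection of half-spaces, and $H^4\cdot H^4\subset H^2$. So $ab$ has spectrum in $\Gamma$ by (4). Holomorphic extension is multiplicative on $H^4$ of the polydisc. Identity (5) is the Leibniz rule for $\partial_j^2(a_\omega b_\omega)$, rewritten by property 2 and restricted to $\mathbb C_+e_1$. ∎

**Lemma 3.** *Let $k$ be a probability measure on $\mathbb R^2$ such that*
$$\int\gamma(s)^n\gamma(t)^{n'}dk(s,t)=0\qquad\text{for all }n,n'\ge1. \tag{6}$$
*Let $(f_\nu,g_\nu)$ be countably many pairs of bounded Borel functions that belong to $H^\infty$ and satisfy $f_\nu(s)=g_\nu(t)$ for $k$-almost every $(s,t)$. Suppose that some $f_\nu$ and some $g_{\nu'}$ are nonconstant elements of $H^\infty$. Then there are a disc $V\subset\mathbb C_+$ and a nonconstant holomorphic $\psi:V\to\mathbb C_+$ with $f_\nu=g_\nu\circ\psi$ on $V$ for all $\nu$.*

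*Proof.* Transport everything to the unit disc, so that $k$ is a measure on $\mathbb T^2$ with coordinates $(z,w)$.

*The marginals of $k$ are absolutely continuous.* For $n'\ge1$, the measure $S\mapsto\int_{S\times\mathbb T}w^{n'}dk$ annihilates $z^n$ for all $n\ge1$. It is absolutely continuous by the F. and M. Riesz theorem [8]. Hence, if $S$ is Lebesgue-null, the restriction of $k$ to $S\times\mathbb T$ is the product of a measure in $z$ with arc length in $w$. If this restriction were nonzero, Fubini's theorem would make every $g_\nu$ constant almost everywhere. So the first marginal is absolutely continuous, and by symmetry so is the second.

Bounded almost everywhere approximation by polynomials now extends (6) to
$$\int zf(z)\,wg(w)\,dk=0\qquad\text{for all }f,g\in H^\infty. \tag{7}$$
Relabel so that $f_1$ is nonconstant. Then $g_1$ is nonconstant too, since otherwise $f_1$ would be constant on a set of positive length.

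*A proper ideal.* For $|\zeta|<1$, define a weak-$*$ continuous functional on $H^\infty$ by
$$L_\zeta(g)=\int\frac{z}{z-\zeta}\,wg(w)\,dk=\sum_{n\ge0}\zeta^n\int\bar z^n\,wg(w)\,dk .$$
Since $g_\nu(w)=f_\nu(z)$ holds $k$-almost everywhere, (7) gives
$$L_\zeta\big((g_\nu-f_\nu(\zeta))g\big)=\int z\,\frac{f_\nu(z)-f_\nu(\zeta)}{z-\zeta}\,wg(w)\,dk=0 .$$
If $L_\zeta$ vanished for every $\zeta$, then together with (6) we would have $\int z^nw^{n'}dk=0$ for all $n\in\mathbb Z$ and $n'\ge1$. Then $k$ would be a product with arc length in $w$, and $g_1$ would be constant. So $L_\zeta\ne0$ outside a discrete set.

For such $\zeta$, the functions $g_\nu-f_\nu(\zeta)$ generate a proper, nonzero, weak-$*$ closed ideal of $H^\infty$. Every nonzero weak-$*$ closed ideal has the form $\Theta H^\infty$ with $\Theta$ inner [8, Chapter II]. These functions therefore have a nonconstant common inner factor.

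*A common zero.* By Rudin's extension of Frostman's theorem [15], the inner factor of $g_1-c$ is a Blaschke product for all $c$ outside a set of logarithmic capacity zero. Such a set has area zero, and $f_1$ is nonconstant. So for almost every $\zeta$ the common factor is a nonconstant Blaschke product. It has a zero $\zeta'$ in the disc, and
$$g_\nu(\zeta')=f_\nu(\zeta)\quad\text{for all }\nu .$$

Discard the countably many $\zeta$ for which $f_1(\zeta)$ is a critical value of $g_1$. Cover the noncritical points of $g_1$ by countably many discs on which $g_1$ is injective. One of them, $U$, contains $\zeta'$ for uncountably many $\zeta$. Uncountably many of these $\zeta$ lie in one disc $V\subset f_1^{-1}(g_1(U))$. Put $\psi=(g_1|_U)^{-1}\circ f_1$ on $V$. The identity theorem finishes the proof. ∎

*Proof of Theorem 3.* Replacing each channel $x_k$ by $\arctan x_k$, we may assume that $x$ is bounded.

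The $R_j$ are commuting skew-adjoint operators that preserve $L^2(\mathcal F)$. So $E(\cdot|\mathcal F)$ commutes with their bounded Borel functions, that is, with every $\Pi(m)$ for which $m$ is bounded and positively homogeneous of degree zero.

Let $\mathcal I$ be the invariant $\sigma$-algebra, and let $\mu^k_\omega$ be the spectral measure of $x_k$ on the ergodic component of $\omega$. Thus
$$E\big[|\Pi(m)x_k|^2\mid\mathcal I\big]=\int|m|^2d\mu_\omega^k .$$
The measure $\mu_\omega=\sum_k\mu_\omega^k$ is symmetric under $\xi\mapsto-\xi$. If it is concentrated on a line through the origin, then almost every image in that component is a ridge function. By (A3), this has probability zero.

By Fubini's theorem, almost every unit vector $\theta$ satisfies $\mu_\omega(\theta^\perp\setminus\{0\})=0$ almost surely. Fix such a $\theta$ for Steps 1–5, and choose coordinates in which $\theta=e_1$.

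**Step 1: a countable family of features.** For $\chi\in C_c^\infty(\mathbb R^{d-1})$, put
$$x_{k,\chi}=\Pi\big(1_{\{\xi_1>0\}}\,\chi(\xi_2/\xi_1,\dots,\xi_d/\xi_1)\big)x_k .$$
This function is $\mathcal F$-measurable and has spectrum in some cone $\Gamma$. Its multiplier is homogeneous of degree zero and smooth away from the origin. By Mikhlin's theorem [18] and Calderón's transference principle [6], such multipliers are bounded on $L^4(\Omega)$, so $x_{k,\chi}\in L^4$.

Fix a countable set of functions $\chi$ that

- contains, for every rational open box, a nonnegative function that is positive exactly on that box;
- contains a uniformly bounded sequence converging pointwise to $1$;
- is closed under multiplication by monomials.

Let $\mathcal A_0$ be the set of the corresponding $x_{k,\chi}$. It is preserved by every $M_j$.

For real $q\in L^2(\mathcal F)$, put $\tilde q=\Pi(1+\operatorname{sgn}\xi_1)q$. This function is $\mathcal F$-measurable, has spectrum in $\{\xi_1\ge0\}$, and has real part $q$. Let $\mathcal A$ consist of

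- the elements of $\mathcal A_0$;
- the functions $M_j^2(ab)$ with $a,b\in\mathcal A_0$;
- the functions $\tilde q$ with $q=1_{\{\operatorname{Re}a>r\}}$, $a\in\mathcal A_0$, $r\in\mathbb Q$.

**Step 2: the use of (A3).** For $a,b\in\mathcal A_0$ and $M=M_j$, define
$$\mathcal B_j^\omega(a,b)=\partial\big(M^2(ab)\big)^\omega-b^\omega\,\partial(M^2a)^\omega-a^\omega\,\partial(M^2b)^\omega .$$
We claim that almost surely some $\mathcal B^\omega_j(a,b)$ is not identically zero, and some $a^\omega$ with $a\in\mathcal A_0$ is nonconstant.

Let $\Omega_0$ be the event that all the $\mathcal B_j^\omega(a,b)$ vanish identically. Differentiating and using (5), we get on $\Omega_0$
$$\partial(M^2a)^\omega\,\partial b^\omega-2\,\partial(Ma)^\omega\,\partial(Mb)^\omega+\partial a^\omega\,\partial(M^2b)^\omega=0. \tag{8}$$

Take $a=x_{k,\chi}$ and $b=x_{k',\chi'}$ such that $\xi_j/\xi_1$ lies in disjoint intervals $[c-r,c+r]$ and $[c'-r',c'+r']$ on the two supports. Put
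$$\alpha_n=\partial\big((M-c)^na\big)^\omega(i),\qquad\beta_n=\partial\big((M-c')^nb\big)^\omega(i).$$
Then $\|\alpha_n\|_2\le Cr^n$ and $\|\beta_n\|_2\le C(r')^n$.

Apply (8) to all pairs $M^na$, $M^{n'}b$. It shows that, on $\Omega_0$, the linear functional $s^nt^{n'}\mapsto\alpha_n\beta_{n'}$ annihilates every polynomial multiple of $(s-t+c-c')^2$. Since $r+r'<|c-c'|$, the power series of $(s-t+c-c')^{-2}$ converges absolutely for $|s|\le r$, $|t|\le r'$. Multiply this series by $(s-t+c-c')^2$ and apply the functional term by term. The resulting series converges absolutely in $L^1(\Omega)$, and it gives
$$\alpha_0\beta_0=0\quad\text{almost surely on }\Omega_0. \tag{9}$$

The field of $\alpha_0$ is the real-analytic function $u\mapsto\partial_1a_\omega(u+ie_1)$. It vanishes either identically or only on a null set. So $\{\alpha_0=0\}$ is an invariant event modulo null sets, and on this event
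$$0=E\big[|\alpha_0|^2\mid\mathcal I\big]=\int_{\xi_1>0}\xi_1^2e^{-2\xi_1}\,|\chi(\xi_2/\xi_1,\dots,\xi_d/\xi_1)|^2\,d\mu_\omega^k .$$
The same applies to $\beta_0$.

Almost surely, $\mu_\omega$ is symmetric, gives no mass to $e_1^\perp\setminus\{0\}$, and is not concentrated on a line. So the distribution of the slope vector under $\mu_\omega|_{\{\xi_1>0\}}$ has two distinct points in its support. They differ in some coordinate $j$. Small rational boxes around them, with suitable channels, give a pair $a,b$ as above with $\alpha_0\beta_0\ne0$. There are only countably many pairs, so (9) yields $P(\Omega_0)=0$. Since $\alpha_0\ne0$ makes $a^\omega$ nonconstant, the claim follows.

**Step 3: a holomorphic change of variable.** Draw $(\omega,\omega')$ from $\kappa$, and independently draw independent $s,t$ with density $p$. Put
$$\bar\omega=\tau_{-se_1}\omega,\qquad\bar\omega'=\tau_{-te_1}\omega'.$$
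Each of these has law $P$. Let $k$ be the conditional law of $(s,t)$ given $(\bar\omega,\bar\omega')$.

For bounded $f,g$ and $n,n'\ge1$,
$$E\big[\gamma(s)^n\gamma(t)^{n'}f(\bar\omega)g(\bar\omega')\big]=E\big[E(f_n|\mathcal F)\,g_{n'}\big],$$
where $f_n=\Pi(\phi_n(-\xi_1))f$ and $g_{n'}=\Pi(\phi_{n'}(-\xi_1))g$. Both have spectrum in $\{\xi_1>0\}$, and so does $E(f_n|\mathcal F)$. The complex conjugate of $g_{n'}$ has spectrum in $\{\xi_1<0\}$, so the expectation is zero. Thus $k$ almost surely satisfies (6).

For $a\in\mathcal A$, put $h_a=\exp(-\tilde q)$ with $q=\log(1+|a|)$. The functions $h_a$ and $ah_a$ are bounded and $\mathcal F$-measurable. Their restrictions to almost every line in the direction $e_1$ lie in $H^\infty$, and the quotient of their extensions is the extension of $a$.

By (3), each of these functions $f$ satisfies $f_{\bar\omega}(se_1)=f_{\bar\omega'}(te_1)$ for $k$-almost every $(s,t)$. By Step 2, on each of the two lines at least one of them is nonconstant. So Lemma 3 applies. Taking quotients and undoing the shifts by $s$ and $t$, we obtain, for $\kappa$-almost every pair, a nonconstant holomorphic $\psi:V\to\mathbb C_+$ with
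$$a^\omega=a^{\omega'}\circ\psi\quad\text{on }V,\qquad\text{for all }a\in\mathcal A. \tag{10}$$

**Step 4: $\psi$ is a real affine map.** Substitute (10) into (5) at $\omega$, and use the chain rule. The terms containing $(\partial\psi)^2$ cancel by (5) at $\omega'$. What remains is
$$\partial^2\psi\cdot\big(\mathcal B_j^{\omega'}(a,b)\circ\psi\big)=0\qquad\text{for all }j\text{ and all }a,b\in\mathcal A_0 .$$
By Step 2, $\partial^2\psi=0$. So $\psi(\zeta)=\lambda\zeta+c$ with complex $\lambda\ne0$ and $c$, and (10) extends to the convex set $\mathbb C_+\cap\psi^{-1}(\mathbb C_+)$.

Some $a^\omega$ with $a\in\mathcal A_0$ is nonconstant. Hence some $q=1_{\{\operatorname{Re}a>r\}}$ takes both values on sets of positive length along the line through $\omega$. By Poincaré recurrence, almost surely it then does so on every half-line.

Suppose that the half-plane $\psi^{-1}(\mathbb C_+)$ meets $\mathbb R$. Then it contains a real half-line, and (10) continues $\tilde q^{\,\omega}$ holomorphically across that half-line. Its real part there is continuous and almost everywhere equal to $0$ or $1$, so it is constant. This is a contradiction.

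Therefore $\psi^{-1}(\mathbb C_+)\subset\mathbb C_+$. Exchanging $\omega$ and $\omega'$ gives $\psi(\mathbb C_+)\subset\mathbb C_+$. So $\lambda>0$ and $c\in\mathbb R$.

**Step 5: from the line to the whole image.** Let $a\in\mathcal A_0$. By Lemma 2, a partial derivative of order $n$ of $a_\omega$ at $ie_1$ equals $\partial^nb^\omega(i)$, where $b\in\mathcal A_0$ is obtained from $a$ by applying slope operators. By (10), the functions $a_\omega(z)$ and $a_{\omega'}(\lambda z+ce_1)$ have the same Taylor series at $ie_1$. So they agree on $\mathbb R^d+i\mathcal C$, and their boundary values agree almost everywhere on $\mathbb R^d$.

By the choice of $\theta$, each channel $x_k$ is an $L^2$ limit of functions $\Pi(1_{\{0\}})x_k+2\operatorname{Re}x_{k,\chi_n}$. Along a subsequence, their fields converge almost surely in $L^2_{\rm loc}$. The first term is invariant and $\mathcal F$-measurable, so its field is the same constant at $\omega$ and at $\omega'$. We conclude that, $\kappa$-almost surely,
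$$x_\omega=x_{\omega'}(\lambda\,\cdot+c\theta)\quad\text{for some }\lambda>0,\ c\in\mathbb R. \tag{11}$$

**Step 6: removing the shift.** The set of $(\theta,\omega,\omega')$ satisfying (11) is measurable, because $\mathcal{ST}$ acts continuously on $L^2_{\rm loc}$ and $(\lambda,c)$ ranges over a countable union of compact sets. By Fubini's theorem, $\kappa$-almost every pair satisfies (11) for almost every $\theta$.

Let $G_t$ be the Gaussian kernel with symbol $e^{-t^2|\xi|^2}$. By the pointwise ergodic theorem, almost surely,
$$V_\omega(t):=\lim_{r\to\infty}\frac1{|B_r|}\int_{B_r}|x_\omega-G_t*x_\omega|^2du=\int\big(1-e^{-t^2|\xi|^2}\big)^2d\mu_\omega .$$
This holds first for rational $t>0$. It then holds for all $t>0$, because $x$ is bounded and $t\mapsto G_t$ is continuous in $L^1$. The function $V_\omega$ is strictly increasing, and (11) implies $V_\omega(t)=V_{\omega'}(\lambda t)$. Hence $\lambda$ does not depend on $\theta$. In the ergodic case $V_\omega=V_{\omega'}$, so $\lambda=1$.

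The set $\{v:x_\omega=x_{\omega'}(\lambda\,\cdot+v)\}$ is a coset of the closed group of periods of $x_{\omega'}$. By (A3), it is a countable union of affine subspaces of dimension at most $d-2$. Almost every line through the origin meets this set. But the directions of its nonzero points lie in countably many hyperplanes. So the set contains the origin, which is the first assertion.

Finally, suppose that the action is ergodic, and let $f$ be real, bounded and $\mathcal F$-measurable. Applying the first assertion to the image $(x,f)$ gives $f_\omega=f_{\omega'}$, $\kappa$-a.s. By (3), $\int\varphi(u)\,f\circ\tau_u\,du\in L^2(\mathcal F)$ for every test function $\varphi$. Letting $\varphi$ concentrate at $u$ gives $f\circ\tau_u\in L^2(\mathcal F)$. ∎

### A.4 Proof of Proposition 2

For random functions on $Q_r$, put $\|g\|_{(r)}^2=E\,|Q_r|^{-1}\int_{Q_r}|g|^2$. A stationary field satisfies $\|f_\omega\|_{(r)}=\|f\|_2$. The periodic layers are Lipschitz in this norm, uniformly in $r$. By induction on the layers, it suffices to show that
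$$\|R_j^{\rm per}f_\omega-(R_jf)_\omega\|_{(r)}\to0\qquad\text{for every }f\in L^2(\Omega).$$
Both operators are contractions and annihilate constants. By ergodicity and density, we may assume $f=\Pi(\varphi)g$ with $g\in L^2(\Omega)$ and $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

Let $W$ be a Schwartz kernel. By Minkowski's inequality, the convolutions of $W$ with $g_\omega$ and with the periodic extension of $g_\omega|_{Q_r}$ differ in $\|\cdot\|_{(r)}$ by at most
$$2\|g\|_2\int|W(v)|\left(\frac{|Q_r\setminus(Q_r+v)|}{|Q_r|}\right)^{1/2}dv .$$
This tends to zero. Apply it to the kernels with symbols $\varphi$ and $-i\xi_j\varphi/|\xi|$. ∎

### A.5 Proof of Theorem 4

The network first computes approximate coordinates, and then uses them to turn Riesz transforms into convolutions. Constants $C$ depend only on $d$, $\rho$ and $\Psi$, and $Z$ is a large parameter. Write $R=(R_1,\dots,R_d)$.

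The operator $\mathcal Q=R_1^2-R_2^2$ has the principal-value kernel
$$J(u)=\frac{d\,(u_1^2-u_2^2)}{|S^{d-1}|\,|u|^{d+2}} .$$
For independent standard Gaussians $g_1,g_2$, polar coordinates give
$$\int_{S^{d-1}}|J|=E|g_1^2-g_2^2|=\frac4\pi>\frac54. \tag{12}$$

**Lemma 4.** *Let $\alpha=9/10$. If $g\in L^2(\mathbb R^d)$ is real and $|g|\le1$, then $|\{|\mathcal Qg|>t\}|\le Ce^{-\alpha t}\|g\|_2^2$ for $t\ge2$.*

*Proof.* Let $P_t=e^{t\Delta/2}$, let $\mathsf B_t$ be a Brownian motion, and let $A=\operatorname{diag}(-1,1,0,\dots,0)$. For $t\le T$, put
$$X_t=P_{T-t}g(\mathsf B_t),\qquad Y_t=\int_0^tA\nabla P_{T-s}g(\mathsf B_s)\cdot d\mathsf B_s .$$
Then $|X_t|\le1$, and both $d\langle Y\rangle$ and $|d\langle X,Y\rangle|$ are at most $d\langle X\rangle$.

The function $\varphi(a)=(1-\alpha|a|)e^{\alpha|a|}$ is $C^2$, takes values in $(0,1]$ on $[-1,1]$, and satisfies $\varphi''+2\alpha|\varphi'|+\alpha^2\varphi=0$. By Itô's formula, $e^{\alpha Y_t}\varphi(X_t)$ is a positive supermartingale. So $e^{\alpha Y_T}\varphi(X_T)-1-\alpha Y_T$ has nonpositive mean from every starting point.

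Treating $b\le1$ and $b\ge1$ separately gives
$$(e^{\alpha b}-e^\alpha)_+\le C\big(e^{\alpha b}\varphi(a)-1-\alpha b\big)+C'(a^2+b^2),\qquad|a|\le1 .$$
Integrate the starting point against Lebesgue measure. Then $E(e^{\alpha Y_T}-e^\alpha)_+\le C\|g\|_2^2$, and Itô's isometry gives $E[Y_T\mid\mathsf B_T=u]=\mathcal Q(g-P_{2T}g)(u)$. Jensen's inequality, followed by Fatou's lemma as $T\to\infty$, yields
$$\int(e^{\alpha\mathcal Qg}-e^\alpha)_+\,du\le C\|g\|_2^2 .$$
Apply this to $g$ and $-g$. ∎

**Lemma 5.** *A fixed number of Riesz transforms and pointwise maps, which vanish at $0$ and have Lipschitz constants at most $Z^C$, turn every $x\in\mathcal X_\rho$ into a field $c:\mathbb R^d\to\mathbb R^d$ with the following property. For some vector $c_0$,*
$$|c(u)-c_0-u|\le CZ^{-1/16}$$
*for all $u\in B_{Z^{1/4}}$ outside a set of measure $CZ^{-1/16}$.*

*Proof.* Let $h=\min(|x|^2,\rho^2)=|x|^2$, which has integral $1$. Put $F=Z^dRh/c_d$ and $\iota(z)=z/|z|^{d+1}$. There is a constant $r_0$ such that
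$$|F(u)-\iota(u/Z)|\le\min\Big(\frac12,\frac C{|u|}\Big)\,|\iota(u/Z)|\qquad\text{for }|u|\ge r_0. \tag{13}$$
So $F$ encodes position outside $B_{r_0}$. Inside $B_{r_0}$ it may take the same values by accident. We mask out those points.

By (12), there is a Lipschitz function $\varsigma:S^{d-1}\to[-1,1]$ with $\int J\varsigma=5/4$. Choose a Lipschitz $G:\mathbb R^d\to[-1,1]$ with $G(z)=0$ for $|z|\le1$ and $G(z)=\varsigma(z/|z|)$ for $|z|\ge2$. Put $g=G(F)$.

By (13), $g$ vanishes outside $B_{2Z}$, and $g(v)=\varsigma(v/|v|)+O(1/|v|)$ for $2r_0\le|v|\le Z/4$. The first fact gives $|\mathcal Qg|\le C_0$ outside $B_{3Z}$, for a constant $C_0$. For $|u|\le r_0$ and $|v|\ge2r_0$ we have $J(u-v)=J(v)+O(|v|^{-d-1})$, so the two facts together give
$$\mathcal Qg=\mathcal Q(g1_{B_{2r_0}})+\tfrac54\log Z+O(1)\quad\text{on }B_{r_0}.$$
Lemma 4 now yields
$$\big|\{u\in B_{r_0}:\mathcal Qg(u)\le C_0+1\}\big|\le CZ^{-9/8}. \tag{14}$$

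Let $W$ be smooth, radial and supported in $\{5<|z|<6\}$, with $\int W|z|^{-d-1}dz=-d/c_d$. Since $\operatorname{div}K=-c_d|z|^{-d-1}$ away from the origin, we have $\int\nabla K(-z)W(z)\,dz=I$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,C_0]$ and to $0$ on $[C_0+1,\infty)$. Extend $W\circ\iota^{-1}$ by $0$ at the origin, and put
$$w=(W\circ\iota^{-1})(F)\,\chi(\mathcal Qg),\qquad c=Z\,Rw .$$

By (13), $w=w_1+w_2$. Here $w_1$ is bounded and supported in the set (14), while $w_2$ is supported in $\{3Z\le|u|\le8Z\}$ and satisfies $w_2(Zz)=W(z)+O(1/Z)$. For $|u|\le Z^{1/4}$,
$$\nabla(ZRw_2)(u)=\int\nabla K(u/Z-z)\,w_2(Zz)\,dz=I+O(Z^{-3/4}).$$
Thus $ZRw_2(u)=c_0+u+O(Z^{-1/2})$ on that ball. Finally, the weak $(1,1)$ inequality and (14) give
$$\big|\{Z|Rw_1|>Z^{-1/16}\}\big|\le CZ^{1+1/16-9/8}=CZ^{-1/16}.\qquad∎$$

*Proof of Theorem 4.* By equivariance it suffices to treat $\beta=0$ and $v=0$. Subtract from each feature of $\Psi$ its constant value at the zero input. The resulting features are uniformly bounded and supported in a fixed ball, and the pointwise maps between them vanish at $0$.

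**Convolutions from modulated Riesz transforms.** Let $W$ now be a non-pointwise filter of $\Psi$. We may assume $s\le d$. Put $q_j(u)=W(u)u_j|u|^{d-1}/c_d$, so that $\sum_jK_jq_j=W$.

The factor $u_j|u|^{d-1}$ has locally bounded derivatives up to order $d$, so $q_j\in H^s$. Hence $q_j(u)=\int\hat q_j(\eta)e^{i\eta\cdot u}d\eta$, where $\hat q_j\in L^1\cap L^\infty$ and $\int_{|\eta|>A}|\hat q_j|\le CA^{d/2-s}$. The operator $e^{i\eta\cdot u}R_je^{-i\eta\cdot u}$ has kernel $K_j(v)e^{i\eta\cdot v}$, so
$$W*f=\sum_j\int\hat q_j(\eta)\,e^{i\eta\cdot u}R_j\big(e^{-i\eta\cdot u}f\big)\,d\eta .$$

Restrict the integral to $|\eta|\le Z^{1/32}$, and split this ball into at most $Z^C$ cells of diameter at most $1/Z$. Pick a point $\eta_n$ in each cell, and let $a_{j,n}$ be the integral of $\hat q_j$ over the cell. Replacing $\eta$ by $\eta_n$ changes the symbol at $\xi$ by at most $2/(Z|\xi-\eta|)$. Since $d\ge2$, the integral $\int|\hat q_j(\eta)|\,|\xi-\eta|^{-1}d\eta$ is bounded in $\xi$. So the finite sum is within $CZ^{-\vartheta}$ of the convolution in operator norm on $L^2$, for some $\vartheta\in(0,1/64]$. Also $\sum|a_{j,n}|\le C$.

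Now replace $u$ by the field $c$ of Lemma 5:
$$Sf=\operatorname{Re}\sum_{j,n}a_{j,n}\,e^{i\eta_n\cdot c}R_j\big(e^{-i\eta_n\cdot c}f\big).$$
This operator has norm at most $C$ on $L^2$ and on $L^4$, and it is unchanged when $c_0$ is subtracted from $c$.

Suppose that $\|g\|_2+\|g\|_4\le C$ and $|g(u)|\le C|u|^{-d}$ for $|u|\ge C$. Splitting $\mathbb R^d$ into the good set of Lemma 5, its exceptional set, and the complement of $B_{Z^{1/4}}$ gives
$$\big\|(e^{\pm i\eta_n\cdot(c-c_0)}-e^{\pm i\eta_n\cdot u})g\big\|_2\le C\big(Z^{-1/32}+Z^{-1/64}+Z^{-d/8}\big).$$
For a feature $f$ of $\Psi$, this applies to $g=f$ and to $g=R_j(e^{-i\eta_n\cdot u}f)$. Therefore $\|Sf-W*f\|_2\le CZ^{-\vartheta}$.

Replace every convolution of $\Psi$ by its operator $S$, written in real and imaginary parts. Clip each function to $[-Z,Z]$ before multiplying it by a sine or cosine. The $L^4$ norms of these functions stay bounded, so each clipping costs at most $C/Z$ in $L^2$. By induction on the layers, the output is within $CZ^{-\vartheta}$ of $\Psi(x)$.

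**Realization with the ReLU.** The computation now has a bounded number of stages and at most $Z^C$ channels. It uses Riesz transforms, linear combinations with coefficients at most $Z^C$, and pointwise maps $\varphi$ of a bounded number $n$ of variables, with $\varphi(0)=0$ and Lipschitz constant at most $Z^C$.

Let $1/\delta$ be an integer. Replace each $\varphi$ by the map $\tilde\varphi$ that clips its argument to $[-1/\delta,1/\delta]^n$ and then interpolates $\varphi$ linearly on the standard triangulation of $\delta\mathbb Z^n$. The hat functions of this triangulation are shifted and rescaled copies of
$$\big(1-\max(0,z_1,\dots,z_n)+\min(0,z_1,\dots,z_n)\big)_+ .$$
So $\tilde\varphi$ is a ReLU network of bounded depth and size at most $C\delta^{-C}$. It vanishes at $0$, its Lipschitz constant is at most $Z^C$, and
$$\|\tilde\varphi(f)-\varphi(f)\|_2^2\le Z^C\Big(\delta^{1/2}\|f\|_{3/2}^{3/2}+\delta^2\|f\|_4^4\Big).$$

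The inputs to all stages have $L^{3/2}$ and $L^4$ norms at most $Z^C$, and each stage is $Z^C$-Lipschitz on $L^2$. Taking $1/\delta$ to be a sufficiently large fixed power of $Z$, rounded up, therefore changes the output by at most $1/Z$.

Channels are carried through a layer by the identity $t=t_+-(-t)_+$, which also realizes $\mathcal Q$ in two layers. The result is a Riesz network of bounded depth and size at most $Z^C$, with error at most $CZ^{-\vartheta}$. Choose $Z=(C/\varepsilon)^{1/\vartheta}$. ∎
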